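# Sharp Convergence Exponents for Strongly Convex DC Optimal Power Flow over Stochastic Networks with Unrestricted Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ananduta, Ocampo-Martinez and Nedić report an $\mathcal O(1/k^2)$ rate for multi-agent optimization over randomly failing links, motivated by DC optimal power flow. We determine how far this rate can be improved for that problem. We assume bus costs that are strongly convex in power and angle and smooth in angle, bounded optimal prices, no line limits, and angle limits that are inactive away from one reference bus. Messages and local computation are unrestricted, and each link is active with probability $\beta$. Over grids with up to $N$ buses, where $N$ is at least a constant times $(\beta k)^2$, the best worst-case error after $k\ge1/\beta$ iterations is of order $(\beta k)^{-8/3}$. For single-period problems on radial grids it is of order $(\beta k)^{-10/3}$. Both statements hold up to powers of $\log N$, for the dual gap and for the squared primal error. The dependence on the smoothness constant is also sharp.

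## I. Introduction

When a power grid is dispatched by agents located at its buses, a basic measure of performance is the accuracy reached after $k$ rounds of communication. Ananduta, Ocampo-Martinez and Nedić [1] study this question for strongly convex problems with coupling equalities and random link failures. Following [2], [3], they apply Nesterov's method to the dual problem and report an expected dual gap of $\mathcal O(1/k^2)$. Their main motivation and test case is the direct current optimal power flow (DC-OPF) problem.

For general affine coupling, accelerated rates are known to be optimal in several first-order models [4], [5]. In DC-OPF, however, the constraints are built from the Laplacian of the grid. We show that this structure changes the optimal exponent.

We consider the DC-OPF model of [1], which has no line limits and whose costs are strongly convex in both powers and angles. We add two assumptions: the costs are $K$-smooth in the angles, and the angle limits are inactive except possibly at one reference bus. Agents may send arbitrary messages along active lines. Let $R$ bound the norm of an optimal price vector and let $\beta$ be the link activation probability. Up to factors logarithmic in $\beta k$ and the grid size, the optimal worst-case errors on large grids are as follows.

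| Class of problems | Optimal error |
|---|---|
| General grids, $K\le(\beta k)^2$ | $R^2K^{1/3}(\beta k)^{-8/3}$ |
| Radial grids, one period, $K\le(\beta k)^2$ | $R^2K^{2/3}(\beta k)^{-10/3}$ |
| Either class, $K\ge(\beta k)^2$ | $R^2(\beta k)^{-2}$ |

The lower bounds have no logarithmic loss and use planar grids of maximum degree three. The upper bounds come from a method that collects nearby data and solves a regularized local problem. Its messages are much longer than those in [1], and its role is to show that the lower bounds have the right exponents.

The closest earlier work concerns decay of sensitivity and its use in local algorithms [6]–[9], including an application to DC-OPF in [8]. The decay lengths there are governed by condition numbers or spectral gaps. For a quadratic dual regularized with a parameter $\mu$, the classical estimate of this kind [10] gives the length $\mu^{-1/2}$, which leads back to the exponent 2. For fixed $K$, and up to a logarithm, we obtain $\mu^{-3/8}$ on every grid and $\mu^{-3/10}$ for single-period problems on trees, whichever generation limits are active. Lower bounds on the number of hops needed to evaluate line flows from given injections appear in [11].

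We borrow four standard tools: indistinguishability arguments [12], Agmon's exponential weights (see [13] for graphs), gradient interpolation inequalities (see [14] for $L^p$ versions on manifolds), and heavy path decompositions [15]. No result of [1] is used in the proofs.

Section II describes the model and Section III states the results. Section IV proves the upper bound and Section V constructs the worst cases. Section VI concludes, and the Appendix contains the estimate for trees.

### Notation and properties

The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ is the sum of absolute values. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. A sum over $\{i,j\}$ counts each line once.

**Property 1 (Partial cocoercivity).** Let $f(p,\psi)$ be convex and differentiable, and let $\nabla_\psi f(p,\cdot)$ be $K$-Lipschitz for every $p$. Then, for all $u,u'$,
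$$\langle\nabla f(u)-\nabla f(u'),u-u'\rangle\ge \tfrac1K\|\nabla_\psi f(u)-\nabla_\psi f(u')\|^2 .$$

Indeed, $u$ minimizes $f-\langle\nabla f(u),\cdot\rangle$. A gradient step in $\psi$ from $u'$ with step size $1/K$ decreases this function by at least half the right-hand side. Exchange $u$ and $u'$ and add the two resulting inequalities.

## II. Problem setup

### A. Multi-agent DC-OPF problem

The grid is a connected graph $\mathcal S=(\mathcal N,\mathcal V)$ with at most $N$ buses. It is *radial* if it is a tree. Line $\{i,j\}$ has susceptance $b_{ij}>0$, and
$$(B\psi)_i=\sum_j b_{ij}(\psi_i-\psi_j).$$
Over $h$ periods, bus $i$ has demand $d_i\in\mathbb R^h$ and chooses its generation and angles $u_i=(p_i,\psi_i)\in\mathbb R^{2h}$. The problem is
$$\underset{u_i\in\mathcal U_i=\mathcal P_i\times\Psi_i}{\operatorname{minimize}}\ \sum_i f_i(u_i)\quad\text{s.t.}\quad p_i-d_i=(B\psi)_i,\ \ i\in\mathcal N. \tag{1}$$
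Its Lagrangian and dual function are
$$L(u,\lambda)=\sum_i f_i(u_i)+\langle\lambda,d+B\psi-p\rangle,\qquad q(\lambda)=\min_{u_i\in\mathcal U_i}L(u,\lambda).$$

**Assumption 1.** Each $f_i$ is differentiable and 1-strongly convex on $\mathbb R^{2h}$. Each $\nabla_\psi f_i(p,\cdot)$ is $K$-Lipschitz, where $K\ge1$. Moreover, $\sum_jb_{ij}\le1$ for all $i$.

The two constants equal to 1 fix the units. In particular, $\|B\|\le2$.

**Assumption 2.** The sets $\mathcal P_i,\Psi_i$ are compact and convex, Problem (1) is feasible, and $q$ has a maximizer $\lambda^\star$ with $\|\lambda^\star\|\le R$.

Let $u^\star$ be the solution of (1). By compactness there is no duality gap, so its cost is $q^\star=q(\lambda^\star)$.

**Assumption 3.** The angle $\psi_i^\star$ is interior to $\Psi_i$ at every bus, except possibly at one designated reference bus $o$.

Generation limits may be active anywhere. The sets $\mathcal P_i$ may be singletons or may couple different periods.

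### B. Stochastic communication networks

At iteration $k$, communication is possible only along a random set of lines $\mathcal L(k)\subseteq\mathcal V$.

**Assumption 4.** The sets $\mathcal L(k)$ are i.i.d., and every line belongs to $\mathcal L(k)$ with probability $\beta\in(0,1]$. Different lines may be correlated.

The *record* of bus $i$ consists of its label, $f_i$, $\mathcal U_i$, $d_i$, its incident lines with their susceptances, and whether it is the reference bus. In a *distributed method*, each agent starts with its own record and the parameters of the problem class. As in [1], an iteration allows two exchanges over $\mathcal L(k)$. Messages, computation and randomization are unrestricted.

After $k$ iterations, agent $i$ outputs $\lambda_i(k)$ and $u_i(k)$. The errors are
$$\mathcal E_{\rm d}(k)=q^\star-q(\lambda(k)),\qquad \mathcal E_{\rm p}(k)=\|u(k)-u^\star\|^2.$$

## III. Lower bound and proposed method

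For $T>0$, define
$$\rho_\theta(T)=\frac1{T^2}\min\Big\{1,\frac K{T^2}\Big\}^{\theta}.$$
We treat two cases together, using an auxiliary exponent $\alpha$:

- *General case:* any grid and any $h$, with $\theta=1/3$ and $\alpha=1/8$.
- *Radial case:* a tree and $h=1$, with $\theta=2/3$ and $\alpha=1/5$.

In both cases $\alpha(1+\theta)=\theta/2$. Therefore
$$\mu=\rho_\theta(\tau)\quad\Longrightarrow\quad \mu^{-1/2}\min\{1,K\mu\}^{\alpha}=\tau. \tag{2}$$

**Theorem 1.** Let $K\ge1$, $R>0$, $\beta k\ge1$ and $\theta\in\{1/3,2/3\}$. There are two instances of (1) on a common grid, with $h=1$ and quadratic costs, that satisfy Assumptions 1–3 and have the following properties.

1. The grid is planar, has maximum degree three, and has $\mathcal O((\beta k)^2)$ buses. For $\theta=1/3$, all susceptances are equal. For $\theta=2/3$, the grid is a tree.
2. Under Assumption 4, every distributed method satisfies, on average over the two instances,
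$$\mathbb E\,\mathcal E_{\rm d}(k)\gtrsim R^2\rho_\theta(\beta k),\qquad \mathbb E\,\mathcal E_{\rm p}(k)\gtrsim R^2\rho_\theta(\beta k).$$
This holds even if all agents know the grid and the pair of instances.

We next describe a method that matches this bound. Replace $\Psi_i$ by $\mathbb R^h$ for all $i\ne o$. Let $\tilde q$ be the resulting dual function and $\tilde u(\lambda)$ the corresponding minimizer of $L(\cdot,\lambda)$. For $\mu>0$ and $S\subseteq\mathcal N$, set
$$Q(\lambda)=\tilde q(\lambda)-\tfrac\mu2\|\lambda\|^2,\qquad \lambda^S=\arg\max\{Q(\lambda):\lambda_j=0\text{ for }j\notin S\}.$$
Computing $\lambda^S$ requires only the records of $S$ and its neighbors. Below, $C_1$ is the absolute constant of Lemma 3.

> **Algorithm 1: Regularized local dispatch** (for each $i\in\mathcal N$)
>
> **Iteration.** Send all known records over the active incident lines, and store the records received.
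>
> **Output after $k$ iterations.**
> 1. Set $T=\beta k$, $\Lambda=\log(3N+T)$, $\tau=T/(128C_1\Lambda^{3/2})$, $\mu=\rho_\theta(\tau)$ and $r=\lfloor T/2\rfloor-1$.
> 2. If $\tau\ge1$ and all records within distance $r+1$ have arrived, let $S$ be the ball of radius $r$ around $i$. Otherwise, let $S=\emptyset$.
> 3. Output $\lambda_i(k)=\lambda_i^S$ and the projection $u_i(k)$ of $\tilde u_i(\lambda^S)$ onto $\mathcal U_i$.

**Theorem 2.** Let Assumptions 1–4 hold. In both the general and the radial case, Algorithm 1 satisfies, for every $k\ge1$,
$$\mathbb E\big(\mathcal E_{\rm d}(k)+\mathcal E_{\rm p}(k)\big)\lesssim \log^{3+3\theta}(3N+\beta k)\;R^2\rho_\theta(\beta k).$$

**Remark 1.** The method of [1] does not attain this rate, even for $K=\beta=1$. Take a ring with susceptances $1/2$, fixed generation, $f_i=\frac12\|u_i\|^2$ and sufficiently wide angle limits. With the common step size prescribed in [1],
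$$\lambda^\star-\lambda(k)=\Pi_k(B^2)\lambda^\star,$$
where $\Pi_k$ has degree at most $k$, satisfies $\Pi_k(0)=1$, and does not depend on the length of the ring. Bernstein's inequality gives $\max_{0\le t\le2}|t\,\Pi_k(t^2)|\ge2/(2k+1)$. The eigenvalues of long rings become dense in $[0,2]$. Choosing demands for which $\lambda^\star$ is a suitable eigenvector of norm $R$ therefore gives $\mathcal E_{\rm d}(k)\ge R^2/(2k+1)^2$.

## IV. Convergence analysis

### A. Preliminary results

We first record standard facts about the relaxed dual.

**Lemma 1.** Under Assumptions 1–3, $\tilde u$ is $\sqrt5$-Lipschitz, $\nabla\tilde q$ is 5-Lipschitz, $\tilde q\le q$, and $\tilde q(\lambda^\star)=q^\star$. Moreover,
$$\tfrac12\|\tilde u(\lambda)-u^\star\|^2\le q^\star-\tilde q(\lambda)\le\tfrac52\|\lambda-\lambda^\star\|^2,\qquad \|\lambda^S\|^2\le 5R^2/\mu. \tag{3}$$

*Proof.* The constraint matrix $G=[-I\ \ B]$ satisfies $\|G\|^2\le5$, and $\nabla\tilde q=d+G\tilde u$. Strong convexity gives the two Lipschitz bounds. Enlarging the local sets gives $\tilde q\le q$.

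By Assumption 3, $u^\star$ is a local, hence global, minimizer of $L(\cdot,\lambda^\star)$ over the enlarged sets. Thus $\tilde q(\lambda^\star)=q^\star$, and $\lambda^\star$ maximizes $\tilde q$.

The first inequality in (3) follows from $L(u^\star,\lambda)=q^\star$ and strong convexity. The second follows from smoothness. Finally, $Q(\lambda^S)\ge Q(0)$ gives $\frac\mu2\|\lambda^S\|^2\le q^\star-\tilde q(0)\le\frac52R^2$. ∎

The key estimate concerns a flow formed from a price perturbation $x$ and an angle perturbation $y$. For $x_i,y_i\in\mathbb R^h$, let
$$J_{ij}=b_{ij}\big(\langle x_j,y_i\rangle-\langle x_i,y_j\rangle\big).$$
This flow is antisymmetric, and its divergence is
$$\delta_i=\sum_jJ_{ij}=\langle x_i,(By)_i\rangle-\langle(Bx)_i,y_i\rangle .$$
Write
$$\|J\|_1=\sum_{\{i,j\}}|J_{ij}|,\quad \Delta=\|\delta\|_1,\quad X=\|x\|,\quad Y=\|y\|,\quad Z=\langle x,Bx\rangle^{1/2}.$$

**Lemma 2.** Let $\sum_jb_{ij}\le1$ for all $i$, and let $\Lambda\ge\log(3N)$. In both the general and the radial case,
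$$\|J\|_1\le XY, \tag{4}$$
$$\|J\|_1\lesssim\sqrt\Lambda\,\Big((\Delta XY)^{1/2}+YX^{1-4\alpha}Z^{4\alpha}\Big). \tag{5}$$

*Proof.* By Cauchy–Schwarz, $\|J\|_1\le\sum_i\sum_jb_{ij}\|x_j\|\|y_i\|\le XY$. We prove (5) in the general case here, and in the radial case in the Appendix.

Put $g_i=\langle x_i,y_i\rangle$. Then
$$J_{ij}=b_{ij}(g_i-g_j)+F_{ij},\qquad F_{ij}=b_{ij}\langle x_j-x_i,\,y_i+y_j\rangle .$$
Cauchy–Schwarz gives $\|g\|_1\le XY$ and $\|F\|_1\le\sqrt2\,YZ$. Taking divergences gives $\|Bg\|_1\le\Delta+3YZ$.

Suppose $g\ne0$. Let $g_0=\|g\|_1/N$ and $\varphi(t)=\operatorname{sign}(t)\log(1+|t|/g_0)$. Since $\varphi'(t)=1/(g_0+|t|)$ and $|\varphi(g_i)|\le\Lambda$,
$$\sum_{\{i,j\}}\frac{b_{ij}(g_i-g_j)^2}{g_0+|g_i|+|g_j|}\le\langle Bg,\varphi(g)\rangle\le\Lambda\|Bg\|_1 .$$
Also, $\sum_{\{i,j\}}b_{ij}(g_0+|g_i|+|g_j|)\le\frac32\|g\|_1$. Another application of Cauchy–Schwarz yields
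$$\sum_{\{i,j\}}b_{ij}|g_i-g_j|\le\big(\tfrac32\Lambda XY(\Delta+3YZ)\big)^{1/2},$$
which also holds when $g=0$. Finally, $Z\le\sqrt2X$ gives $\|F\|_1\lesssim Y\sqrt{XZ}$. This proves (5) with $\alpha=1/8$. ∎

We now turn this estimate into exponential decay of the localization error.

**Lemma 3.** There is an absolute constant $C_1\ge1$ with the following property. Let Assumptions 1–3 hold, let $0<\mu\le1$ and $\Lambda\ge\log(3N)$, and set
$$m=C_1\sqrt\Lambda\;\mu^{-1/2}\min\{1,K\mu\}^{\alpha}.$$
If $S$ is the ball of integer radius $r\ge1$ around a bus $v$, then
$$\|\lambda^{\mathcal N}_v-\lambda^S_v\|^2+\|\tilde u_v(\lambda^{\mathcal N})-\tilde u_v(\lambda^S)\|^2\lesssim R^2\mu^{-5/2}e^{-r/(2m)}.$$

*Proof.* Since $K\ge1$ and $\alpha\le1/4$, we have $m\ge\mu^{-1/4}\ge1$.

*Step 1: local inequalities.* Let $x=\lambda^{\mathcal N}-\lambda^S$ and $(\pi,y)=\tilde u(\lambda^{\mathcal N})-\tilde u(\lambda^S)$. By Lemma 1, the squared norms of $x,\pi,y$ are $\mathcal O(R^2/\mu)$. Define
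$$\varepsilon_i=\mu\|x_i\|^2+\langle x_i,\pi_i\rangle-\langle(Bx)_i,y_i\rangle .$$
Adding the optimality conditions of the two local minimizers $u_i,u_i'$ gives
$$\varepsilon_i\ge\mu\|x_i\|^2+\langle\nabla f_i(u_i)-\nabla f_i(u_i'),u_i-u_i'\rangle .$$
For $i\ne o$ the angle is unconstrained, so the two angle gradients differ by $-(Bx)_i$. Strong convexity and Property 1 now give
$$\varepsilon_i\ge\mu\|x_i\|^2+\|\pi_i\|^2+\|y_i\|^2\ \ (i\in\mathcal N),\qquad K\varepsilon_i\ge\|(Bx)_i\|^2\ \ (i\neq o). \tag{6}$$
For $i\in S$, both dual vectors satisfy $\nabla_iQ=0$. Hence $(By)_i=\pi_i+\mu x_i$, and
$$\delta_i=\varepsilon_i\qquad(i\in S). \tag{7}$$

*Step 2: weights.* Let $D_i$ be the distance from $v$ to $i$. Choose $s\in\{0,\lfloor r/2\rfloor\}$ with $|D_o-s|\ge(r-1)/4$, taking $s=0$ if there is no reference bus. Set
$$w_i=e^{-|D_i-s|/m},\qquad E=\sum_iw_i^2\varepsilon_i,\qquad \eta=\sum_{i\notin S\text{ or }i=o}w_i^2\big(|\delta_i-\varepsilon_i|+\|(Bx)_i\|^2\big).$$
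Every term of $\eta$ has $w_i^2\le2e^{-r/(2m)}$. Thus
$$\eta\lesssim R^2\mu^{-1}e^{-r/(2m)}. \tag{8}$$

Bars will denote the quantities of Lemma 2 for the vectors $(w_ix_i)$ and $(w_iy_i)$. Then $\bar J_{ij}=w_iw_jJ_{ij}$, and (6) gives
$$\bar X^2\le E/\mu,\qquad \bar Y^2\le E. \tag{9}$$
Along any line, $|w_i/w_j-1|\le2/m$.

*Step 3: we claim that $E\le2\eta$.* Suppose that $E>2\eta$, and let $H=\|\bar J\|_1/m$. By (7),
$$\frac E2\le\sum_iw_i^2\delta_i=\sum_{\{i,j\}}\Big(\frac{w_i}{w_j}-\frac{w_j}{w_i}\Big)\bar J_{ij}\le4H .$$
In particular, $H>0$. Since $\bar\delta_i=w_i^2\delta_i+\sum_j(1-w_i/w_j)\bar J_{ij}$,
$$\bar\Delta\le E+\eta+4H\le16H.$$
By (6), $\sum_iw_i^2\|(Bx)_i\|^2\le KE+\eta\le2KE$. Expanding the square on each line gives
$$\begin{aligned}\bar Z^2&=\sum_iw_i^2\langle x_i,(Bx)_i\rangle+\sum_{\{i,j\}}b_{ij}(w_i-w_j)^2\langle x_i,x_j\rangle\\&\le E\sqrt{2K/\mu}+\frac{2E}{\mu m^2}\le4E\sqrt{K/\mu}.\end{aligned}$$

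Insert these bounds, (9) and $E\le8H$ into (4) and (5), and divide by $H$. The result is
$$m\le8\mu^{-1/2},\qquad m\lesssim\sqrt\Lambda\big(\mu^{-1/4}+\mu^{-1/2}(K\mu)^\alpha\big)\lesssim\sqrt\Lambda\,\mu^{-1/2}(K\mu)^\alpha .$$
The implied constants do not depend on $C_1$. For sufficiently large $C_1$, this contradicts the definition of $m$.

*Step 4: the central bus.* All $\varepsilon_i$ are nonnegative. Hence (7), (4) and (9) give
$$\varepsilon_v\le\sum_{D_i\le s}\delta_i=\sum_{D_i=s,\ D_j=s+1}J_{ij}\le3\|\bar J\|_1\le3E\mu^{-1/2}.$$
By (6), the quantity to be bounded is at most $\varepsilon_v/\mu$. Step 3 and (8) finish the proof. ∎

### B. Proof of Theorem 2

For $a\ge1$ we have $\rho_\theta(T/a)\le a^{2+2\theta}\rho_\theta(T)$. Hence $\mu\lesssim\Lambda^{3+3\theta}\rho_\theta(T)$, and it suffices to bound both expected errors by $\mathcal O(\mu R^2)$.

If $\tau<1$, then $\mu>1$ and $\lambda(k)=0$, so (3) gives the claim.

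Let $\tau\ge1$. Then $T\ge128\Lambda$, $r\ge T/4$ and $T^{-4}\le\mu\le1$. By (2), the length in Lemma 3 is $m=T/(128\Lambda)$. Thus $r/(2m)\ge16\Lambda$.

Consider a record at distance at most $r+1\le T/2$ from agent $i$, and fix a shortest path between them. In each iteration, conditionally on the past, the record advances along this path with probability at least $\beta$. By the Chernoff bound, it fails to arrive with probability at most $e^{-T/8}$. Agent $i$ therefore uses $S=\emptyset$ with probability at most $Ne^{-16\Lambda}$.

Let $\hat u$ collect the primal outputs before projection. Apply Lemma 3 to the agents that received their records, and Lemma 1 to the others. This gives
$$\mathbb E\big(\|\lambda(k)-\lambda^{\mathcal N}\|^2+\|\hat u-\tilde u(\lambda^{\mathcal N})\|^2\big)\lesssim N^2R^2\mu^{-5/2}e^{-16\Lambda}\le\mu R^2, \tag{10}$$
because $N^2\mu^{-7/2}\le N^2T^{14}\le e^{16\Lambda}$.

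The function $Q$ has a 6-Lipschitz gradient, and $Q(\lambda^{\mathcal N})\ge Q(\lambda^\star)\ge q^\star-\mu R^2/2$. Therefore
$$q(\lambda(k))\ge Q(\lambda(k))\ge q^\star-\tfrac12\mu R^2-3\|\lambda(k)-\lambda^{\mathcal N}\|^2 .$$
By (3), we also have $\|\tilde u(\lambda^{\mathcal N})-u^\star\|^2\le\mu R^2$. Projection onto the sets $\mathcal U_i$ does not increase the distance to $u^\star$. Both error bounds now follow from (10). ∎

## V. Worst-case study

This section proves Theorem 1. We construct a solution of the homogeneous optimality conditions that keeps its amplitude over a long distance. The two instances excite this solution with opposite signs.

### A. The grid

Put $T=\beta k$ and $\kappa=\min\{K,T^2\}$. For a power of two $\ell$, let $\nu=\ell^3$ if $\theta=1/3$, and $\nu=1$ if $\theta=2/3$. Choose the least $\ell$ such that $\kappa\nu\ell^3\ge10^{12}T^2$. Then
$$\ell\ge100,\qquad \kappa\nu\ell^3\asymp T^2,\qquad \ell^{-2}\asymp(\kappa/T^2)^\theta . \tag{11}$$

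A *cell* connects two generator buses as follows.

- Each generator is joined to the root of its own complete binary tree with $\nu$ leaves, by a line of susceptance $b=\frac13\sqrt{\nu/\ell^3}$. For $\nu=1$ the tree is a single bus.
- Corresponding leaves of the two trees are joined by paths of $2\ell$ lines.
- A *spur*, which is a path of $\ell$ further buses, hangs from the midpoint of each such path.
- All lines other than the two at the generators have susceptance $1/3$.

Set $a_i=\kappa$ on the spurs and $a_i=1$ at all other buses. Let $M$ be the sum of $a_i$ over the interior of a cell, that is, excluding its generators. There are at most $4\nu\ell$ interior buses, so
$$100\le\kappa\nu\ell\le M\le4\kappa\nu\ell .$$

The grid is a chain of $2n$ cells with generators $s_{-n},\dots,s_n$, where $n=\lceil\sqrt M\rceil\asymp T/\ell$. Its number of buses is $\mathcal O(n\nu\ell)=\mathcal O(T\nu)$. This is $\mathcal O(T^2)$, because $\nu^2\le\nu\ell^3\lesssim T^2$. The other claims in part 1 of Theorem 1 hold by construction.

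On a cell, let $\phi$ equal $1$ and $-1$ at the two generators and be harmonic inside, meaning that $(B\phi)_i=0$ there. By symmetry, $\phi$ vanishes at the midpoints and on the spurs, and $\sum a_i\phi_i=0$ over the interior. The resistance from a generator to the set of midpoints is
$$\Omega=\frac1b+3\Big(1-\frac1\nu\Big)+\frac{3\ell}\nu\in\Big[\frac1b,\frac3b\Big].$$
The cell thus has effective conductance $\sigma=1/(2\Omega)\le1/6$, and $\phi$ drives a total current of at most $b$.

It follows that $|\phi|\le3b(2^{-j}+\ell/\nu)$ at depth $j$ of either tree, and $|\phi|\le3b\ell/\nu$ on the connecting paths. Summing over the interior gives
$$M':=\sum a_i\phi_i^2\le18b^2\Big(4+\frac{4\ell^2}\nu+\frac{\ell^3}\nu\Big)\le18. \tag{12}$$
With angle costs $\frac12a_i\psi_i^2$, moving the two generator angles together therefore costs order $M$. Moving them in opposite directions costs only $\mathcal O(1)$.

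### B. A slowly decaying solution

**Lemma 4.** There are vectors $\bar\psi,\bar\lambda$ such that, at every bus other than $s_{\pm n}$,
$$a_i\bar\psi_i+(B\bar\lambda)_i=0,\qquad (B\bar\psi)_i=\begin{cases}\bar\lambda_i,& i\text{ a generator},\\0,&\text{otherwise}.\end{cases} \tag{13}$$
Moreover, $z_t:=\bar\psi_{s_t}$ satisfies $|z_t|\asymp1$ for all $t$, and $\|\bar\lambda\|^2\lesssim n\ell^4M$.

*Proof.* For $\xi\ge0$ to be chosen, let
$$z_t=(-1)^te^{\xi t},\qquad \zeta=2\cosh\xi-2,\qquad \gamma=\sigma(4+\zeta).$$
Extend the values $z_t$ harmonically. On the cell from $s_t$ to $s_{t+1}$, this gives
$$\bar\psi=\tfrac12(z_t+z_{t+1})+\tfrac12(z_t-z_{t+1})\phi . \tag{14}$$
Since $z_{t-1}+z_{t+1}=-(2+\zeta)z_t$, we have $(B\bar\psi)_{s_t}=\gamma z_t$ for $|t|<n$.

Set $\bar\lambda_{s_t}=\gamma z_t$, and define $\bar\lambda$ inside each cell by the Dirichlet problem $(B\bar\lambda)_i=-a_i\bar\psi_i$. Only the first equation of (13) at the generators remains to be satisfied.

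Fix $|t|<n$. Let $\chi$ equal 1 at $s_t$, equal 0 at the other generators, and be harmonic elsewhere. Then $B\chi$ equals $2\sigma$ at $s_t$, equals $-\sigma$ at $s_{t\pm1}$, and vanishes at all other buses. Using (14),
$$\begin{aligned}\bar\psi_{s_t}+(B\bar\lambda)_{s_t}&=\sum_ia_i\chi_i\bar\psi_i+\langle B\chi,\bar\lambda\rangle\\&=z_t\Big(1-\frac{M\zeta}4+\frac{M'(4+\zeta)}4+\gamma^2\Big).\end{aligned}$$
The bracket is positive at $\zeta=0$. At $\zeta=100/M\le1$, (12) shows that it is at most $1-25+22.5+25/36<0$. Choose a root between these values. Then (13) holds and $\xi\le\sqrt\zeta\le10/\sqrt M$. Consequently,
$$|z_t|\asymp1,\qquad |z_t+z_{t+1}|\lesssim M^{-1/2}.$$

It remains to bound $\bar\lambda$. By (14) and Cauchy–Schwarz, the sources in each Dirichlet problem have total size
$$\sum a_i|\bar\psi_i|\lesssim\sqrt M+\sqrt{MM'}\lesssim\sqrt M .$$
By uniqueness, $\bar\lambda$ is invariant under the symmetries of the cell that fix both generators. Merge the buses exchanged by these symmetries, adding their sources and combining parallel lines. The cell becomes a path with one spur, and its line resistances sum to $2\Omega+3\ell/\nu\le7/b$.

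With the generators grounded, a unit source in this network produces potentials of at most $7/b$. The boundary values $\gamma z_t$ are $\mathcal O(1)$. By superposition, $|\bar\lambda_i|\lesssim\sqrt M/b$. Hence $\|\bar\lambda\|^2\lesssim n\nu\ell M/b^2=9n\ell^4M$. ∎

### C. Proof of Theorem 1

*The instances.* Let $\epsilon=R/\|\bar\lambda\|$, let $P$ be sufficiently large, and put $\Psi_i=[-P,P]$ at every bus. The remaining data are as follows.

- At a bus without a generator, $\mathcal P_i=\{0\}$, $d_i=0$ and $f_i=\frac12p_i^2+\frac12a_i\psi_i^2$.
- At a generator, $\mathcal P_i=[0,2P]$, $d_i=P$ and $f_i=\frac12(p_i-P)^2+\frac12\psi_i^2$.

The instances $\mathcal I_\pm$ modify these data only at the two end generators. There, we add $\pm\epsilon(\bar\lambda_i-(B\bar\psi)_i)$ to $d_i$, and add the linear term $\mp\epsilon(\bar\psi_i+(B\bar\lambda)_i)\psi_i$ to $f_i$.

By (13), the optimality conditions of $\mathcal I_\pm$ are satisfied by
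$$\psi^\star=\pm\epsilon\bar\psi,\qquad\lambda^\star=\pm\epsilon\bar\lambda,\qquad p_i^\star=P\pm\epsilon\bar\lambda_i\ \text{ at generators}.$$
For large $P$, all demands are nonnegative, $|\psi_i^\star|\le P/2$, and Assumptions 1–3 hold.

*Propagation of information.* Run a method on both instances with the same links and the same random bits. An agent can behave differently in the two runs only if a chain of messages has reached it from $s_{-n}$ or $s_n$. Such a chain can be taken along a simple path.

Call $s_t$ *central* if $|t|\le n/2$, and put $j=\lceil100T\rceil$. The central generators and their neighbors are at distance at least $n\ell\ge2j$ from both ends. In a chain of $2j$ lines, the lines in positions $1,3,\dots,2j-1$ must be active at strictly increasing iterations. By Assumption 4 and the degree bound, such a chain exists with probability at most
$$2\cdot3^{2j}\binom kj\beta^j\le2\,(9eT/j)^j<\tfrac12 .$$
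With probability at least $1/2$, therefore, all central generators and their neighbors give identical outputs in the two runs. We work on this event.

*The errors.* The two optimal angles at $s_t$ are $\pm\epsilon z_t$. Thus the two primal errors sum to at least $2\epsilon^2\sum_{|t|\le n/2}z_t^2$.

For the dual error, note that $q^\star-q(\lambda)=L(u^\star,\lambda)-\min_uL(u,\lambda)$. Shifting the angle of a central generator $s_t$ from its optimal value by $\omega$ changes $L$ by
$$\omega\big((B\lambda)_{s_t}\pm\epsilon z_t\big)+\tfrac12\omega^2 .$$
All shifts with $|\omega|\le\epsilon|z_t|$ are admissible, and $L$ is separable in $u$. Hence, on $\mathcal I_\pm$,
$$q^\star-q(\lambda)\ge\frac12\sum_{|t|\le n/2}\min\big\{|(B\lambda)_{s_t}\pm\epsilon z_t|,\ \epsilon|z_t|\big\}^2 .$$
The number $(B\lambda(k))_{s_t}$ is the same in both runs. For each $t$, the minimum therefore equals $\epsilon|z_t|$ for at least one sign. The two dual errors sum to at least $\frac12\epsilon^2\sum_{|t|\le n/2}z_t^2$.

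Finally, Lemma 4 and (11) give
$$\epsilon^2\sum_{|t|\le n/2}z_t^2\gtrsim\frac{R^2}{\ell^4M}\asymp\frac{R^2}{T^2\ell^2}\asymp R^2\rho_\theta(T).$$
Taking expectations completes the proof. ∎

**Remark 2.** Assumption 3 cannot be dropped from Theorem 2. Take a path with buses $-2n,\dots,2n$, susceptances $1/3$ and $a_i=1$. Put generators at the even buses and impose $\Psi_i=\{0\}$ at the odd buses. The values
$$\bar\psi_{2t}=(-1)^t,\qquad\bar\lambda_{2t}=\tfrac23(-1)^t,\qquad\bar\lambda_{2t+1}=\tfrac{13}3\,t\,(-1)^t$$
satisfy the optimality conditions away from the ends, and $\|\bar\lambda\|^2\asymp n^3$. With $n=\lceil300\beta k\rceil$, the preceding argument gives errors $\gtrsim R^2/(\beta k)^2$, although $K=1$.

## VI. Conclusion

For DC-OPF under Assumptions 1–4, with fixed $K$ and unrestricted messages, the exponent 2 of accelerated dual methods can be raised to $8/3$ and no further. For single-period problems on radial grids, the limit is $10/3$. The upper bounds lose a power of $\log(3N+\beta k)$. The exponent returns to 2 if the angle costs may be arbitrarily stiff or if many angle limits may be active.

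Three questions remain open: whether the logarithms can be removed, what the exponent is on radial grids with coupled periods, and whether an exponent above 2 can be attained with messages as short as those in [1].

## Appendix

### A. Proof of Lemma 2 in the radial case

*Paths.* Consider a path with buses $1,\dots,n$. Write $b_v=b_{v,v+1}\le1$ and $J_v=J_{v,v+1}$, and put $J_n=0$ and $W=\sum_{v<n}|J_{v+1}-J_v|$. With $X,Y,Z$ computed on the path, we show that
$$\sum_v|J_v|\lesssim(WXY)^{1/2}+YX^{1/5}Z^{4/5}. \tag{15}$$

Divide the lines into blocks from left to right. At the current position $s$, skip the line if $J_s=0$. Otherwise, let $t>s$ be the first index for which
$$\text{(I)}\ \ |J_t-J_s|\ge\tfrac12|J_s|\qquad\text{or}\qquad\text{(II)}\ \ |x_t-x_s|\ge\tfrac12|x_s| .$$
Such an index exists because $J_n=0$. The block consists of the lines $s,\dots,t-1$ and the buses $s,\dots,t$. The procedure then restarts at $t$.

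Fix a block and, for now, let $W,X,Y,Z$ refer to it. Put
$$\ell=t-s,\qquad a=|J_s|,\qquad A=\max\{|x_s|,|x_t|\}>0,\qquad\Omega=\sum_{v=s}^{t-1}b_v^{-1}.$$
The block contributes at most $\frac32a\ell$ to the left side of (15). We claim that
$$a\ell^2\lesssim XY,\qquad a\ell^{3/2}\lesssim AY,\qquad a\Omega\lesssim AY. \tag{16}$$

On the last line of the block,
$$a/b_{t-1}\le2|x_ty_{t-1}-x_{t-1}y_t|\le5AY. \tag{17}$$
This proves (16) if $\ell=1$.

Let $\ell\ge2$. Then $x_s\ne0$, and both $x_v/x_s$ and $J_v/J_s$ lie in $(\frac12,\frac32)$ for $s\le v<t$. We have
$$\frac{y_v}{x_v}-\frac{y_{v+1}}{x_{v+1}}=\frac{J_v}{b_vx_vx_{v+1}}\qquad(s\le v\le t-2).$$
Hence the $\ell$ ratios $y_v/x_v$, $s\le v<t$, are monotone, with steps of at least $2a/(9b_vx_s^2)$. Their squares sum to at most $4Y^2/x_s^2$. Comparing this bound with their spacing and with their range gives, respectively,
$$a\ell^{3/2}\lesssim|x_s|Y,\qquad a\sum_{v=s}^{t-2}b_v^{-1}\lesssim|x_s|Y .$$
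Together with $|x_s|\sqrt\ell\le2X$ and (17), these prove (16).

If (I) holds, then $a\le2W$. Thus $a\ell=a^{1/2}(a\ell^2)^{1/2}\lesssim(WXY)^{1/2}$.

If (II) holds, then $A\le3|x_t-x_s|\le3Z\sqrt\Omega$. The third bound in (16) gives $aA\lesssim YZ^2$, and the second then gives $a^2\ell^{3/2}\lesssim Y^2Z^2$. Therefore
$$a\ell=(a\ell^2)^{1/5}(a^2\ell^{3/2})^{2/5}\lesssim YX^{1/5}Z^{4/5}.$$

Each line belongs to at most one block, and each bus to at most two. Sum over the blocks using Hölder's inequality, with weights $(\frac12,\frac14,\frac14)$ for $(W,X^2,Y^2)$ and $(\frac12,\frac1{10},\frac25)$ for $(Y^2,X^2,Z^2)$. This proves (15).

*Trees.* Root the tree. At each bus that has children, select a child with a largest subtree and call the line to it *heavy*. All other lines are *light*. The heavy lines form vertex-disjoint paths, and every bus has at most $\log_2N$ light lines between itself and the root.

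Up to sign, the flow through a line is the sum of $\delta_i$ over the subtree below it. Hence the total absolute flow $\Sigma$ on light lines satisfies $\Sigma\le\Delta\log_2N$. By (4), also $\Sigma\le XY$. Thus $\Sigma\lesssim(\Lambda\Delta XY)^{1/2}$.

Along a heavy path, the flow changes at a bus only through its divergence and its light lines. The quantities $W$ of all heavy paths therefore sum to at most $\Delta+2\Sigma\lesssim\Lambda\Delta$. Apply (15) to every heavy path, sum by Hölder's inequality as before, and add $\Sigma$. This gives (5) with $\alpha=1/5$. ∎
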